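\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,noline,ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\NashConv}{\textsc{NashConv}}
\newcommand{\defword}[1]{\textbf{#1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Minimizing Exploitability in Sequential Games\\with the Fewest Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many best responses are needed to find a policy of exploitability $\eps$ in a two-player zero-sum extensive-form game. Exploitability descent follows each best response with a gradient step, and we ask what the best possible replacement for that step can achieve. We prove that the answer is $\Theta(\log N(\lceil 1/\eps^2\rceil))$, where $N(k)$ is the number of distinct sequence-form policies obtained by averaging $k$ pure policies. This holds for every decision tree and every $\eps<1/2$, with absolute constants. The upper bound comes from a new deterministic algorithm, {\it exploitability cutting}, and the lower bound allows randomization. The optimal count can be close to the square root of both the mirror descent and the cutting-plane guarantees. In matrix games with $n\ge 1/\eps^2$ actions, it replaces the $\log(n)/\eps^2$ of hedge by $\log(2+n\eps^2)/\eps^2$.
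\end{abstract}

\section{Introduction}

In an extensive-form game with imperfect information, a policy is usually judged by how it fares against an opponent who knows it. Computing that opponent, a best response, is a single-agent problem, and many equilibrium-finding methods use it as their main subroutine. Examples are fictitious play~\cite{XFP}, double oracle~\cite{DO}, and counterfactual regret minimization against a best response (CFR-BR)~\cite{CFRBR}. Each call costs a traversal of the game, so such methods are commonly compared by the number of calls they make. That number can be exponential for double oracle with adversarial tie-breaking~\cite{ZS}.

Lockhart et al.~\cite{ED} introduced a particularly direct method, exploitability descent (ED). A player submits a policy, receives its action values against a best response, and updates the policy. They present the update as a step that can be instantiated in several ways. They prove that one tabular choice needs $O(|\cS|^2|\cA|^2/\eps^2)$ iterations, and they observe that a neural network sometimes needs fewer iterations than a table. This suggests a question: {\it on a given decision tree, how few iterations could any update rule need?}

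Two general upper bounds are known. Mirror descent with dilated entropy needs $O(\log|\cV|/\eps^2)$ iterations, where $\cV$ is the set of pure policies~\cite{KOMWU,Bai,FKF}. The center of gravity method needs $O(\dim\cX\cdot\log(1/\eps))$, where $\cX$ is the sequence-form polytope~\cite{NY}. Fan et al.~\cite{FKF} show that the regret bound behind the first guarantee is nearly optimal. However, a lower bound on regret does not restrict an algorithm that only has to find one good policy.

In this paper, we answer the question for every tree and every accuracy. Let $N(k)$ count the distinct averages of $k$ pure policies. Then
\[
\Theta\big(\log N(\lceil 1/\eps^2\rceil)\big)
\]
best responses are necessary and sufficient, and the constants do not depend on the size, depth, or shape of the tree. The two known bounds correspond to two crude estimates of $N$. Both can be polynomially loose at the same time, and this happens in Liar's Dice. Our algorithm is a cutting-plane method that replaces volume by an entropic potential. Its analysis rests on an analogue of Gr\"unbaum's inequality for this potential.

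The closest earlier work concerns the oracle complexity of convex optimization on boxes and $\ell_p$ balls~\cite{NY,BGP,Nondual}. Our lower bound uses the nested intervals of Nemirovski and Yudin~\cite{NY} and the string-guessing argument of Braun et al.~\cite{BGP}. Deriving such bounds from shattering is an idea of Srebro and Sridharan~\cite{SS}. For a single decision, the relevant shattering dimension was computed by Mendelson and Schechtman~\cite{MS}, and Klein and Young~\cite{KY} proved a related lower bound for Dantzig--Wolfe methods. To our knowledge, the characterization for general trees is new, and the matching upper bound is new even for a single decision.

\section{Background and Terminology}
\label{sec:background}

We consider finite two-player zero-sum games with perfect recall. We call one side the \defword{player} and the other the \defword{opponent}, and scale the player's utilities to $[0,1]$. Logarithms are natural unless a base is shown.

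The player's \defword{decision tree} has information states $s\in\cS$ with action sets $\cA(s)$. A \defword{sequence} $\sigma$ is the root $\emptyset$ or a pair $sa$. Each state is the child of one sequence, and a sequence with no children is \defword{terminal}. The \defword{sequence form}~\cite{vS} of a policy is the vector $x\ge0$ of the player's own reach probabilities. Writing $x_s$ for the coordinate of the parent of $s$, these vectors form the polytope $\cX$ defined by $x_\emptyset=1$ and $\sum_a x_{sa}=x_s$. Its vertex set $\cV$ consists of the \defword{pure policies}. We assume $|\cV|\ge2$.

An opponent policy $b$ gives the player an affine expected utility $u_b:\cX\to[0,1]$. The worst-case value of $x$ is $f(x)=\min_b u_b(x)$, and a pure minimizer is a \defword{best response}. The \defword{exploitability} of $x$ is $\max_\cX f-f(x)$. The exploitabilities of the two sides add up to $\NashConv(x,b)=\max_\cX u_b-f(x)$.

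Our complexity measure is
\[
N(k)=\big|\{v_1+\dots+v_k : v_1,\dots,v_k\in\cV\}\big|.
\]
Routing $k$ units down the tree shows that these sums are exactly the integer points of $k\cX$, so $N$ is the Ehrhart polynomial of $\cX$. It can be computed from the leaves upward, by multiplying at sequences and convolving at states. It is nondecreasing, and
\begin{equation}
N(jk)\le N(k)^j,\qquad N(k)\le|\cV|^k,\qquad N(k)\le(k+1)^{\dim\cX}.
\label{eq:N}
\end{equation}

\subsection{Exploitability Descent and Best-Response Queries}

A \defword{query} is the first step of an ED iteration. The algorithm submits a policy $\pi$, with sequence form $x$. It receives a best response $b$, the value $u_b(x)$, and the counterfactual values $q^c(s,a)$ of $\pi$ against $b$. This reveals the whole function $u_b(x)=\sum_\sigma c_\sigma x_\sigma$, because
\[
c_{sa}=q^c(s,a)-\sum_{s'\text{ child of }sa}\ \sum_{a'}\pi(s',a')\,q^c(s',a'),
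\]
and the value determines $c_\emptyset$.

The algorithm knows $\eps$ and the player's decision tree. It learns about utilities and chance probabilities only through queries, and its computation and memory are unrestricted. This covers one player's run of ED, with any parameterization and optimizer, and of CFR-BR. It also covers fictitious play and double oracle when the opponent's initial policy is a best response, since the player's own best responses can then be computed from the answers.

\begin{definition}
The \defword{best-response complexity} $T^*(\eps)$ of a decision tree is the least $T$ for which some randomized algorithm makes at most $T$ queries and, with probability at least $2/3$, returns a policy of exploitability at most $\eps$. This must hold in every game in which the player has that tree, however ties between best responses are broken.
\end{definition}

\subsection{Mirror Descent with Dilated Entropy}

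The \defword{dilated entropy}~\cite{Hoda} with unit weights is
\[
H(x)=\sum_s\sum_a x_{sa}\log\frac{x_s}{x_{sa}},
\]
where terms with $x_{sa}=0$ vanish. Mirror descent with regularizer $-H$ coincides with hedge over $\cV$~\cite{Bai} and has regret $O(\sqrt{T\log|\cV|})$~\cite{KOMWU,FKF}. Against best responses, the exploitability of the best iterate is at most the average regret~\cite{ED}. This gives $T^*(\eps)=O(\log|\cV|/\eps^2)$.

\subsection{The Center of Gravity Method}

A cutting-plane method keeps a convex set of candidates and discards a halfspace after each query. If it queries the centroid, a constant fraction of the volume is discarded, by Gr\"unbaum's inequality~\cite{Grunbaum}. This gives $T^*(\eps)=O(\dim\cX\cdot\log(1/\eps))$~\cite{NY}. In contextual search, the volume of a Euclidean neighborhood of the candidate set has been used as the potential instead~\cite{LPS,Gollapudi}. Our potential is in the same spirit. It is an entropic relative of the Wills functional $\int e^{-\pi\operatorname{dist}(p,P)^2}dp$ of a convex set $P$~\cite{Hadwiger}.

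\section{Exploitability Cutting}

Exploitability Cutting (EC) keeps the query step of ED and replaces the gradient step. Its candidates are the policies that would have earned at least $\eps$ more than the submitted policy against each best response so far. To choose the next query, it projects a random anchor $p$ onto the candidates and takes a weighted average of the projections.

\begin{definition}
Let $\mu$ be a log-concave probability density on an open convex set $\Omega$, and let $F:\cX\times\Omega\to[0,\infty)$ be continuous. The pair $(F,\mu)$ is \defword{$k$-admissible} if $F$ is jointly convex and $F(\cdot,p)+kH$ is convex for every $p$.
\end{definition}

For a nonempty compact convex $P\subseteq\cX$, let $F(P,p)=\min_{x\in P}F(x,p)$. The minimizer $x_P(p)$ is unique (Lemma~\ref{lem:entropy}). Define the \defword{potential} and the \defword{center} of $P$ by
\[
\Phi(P)=\int e^{-F(P,p)}\mu(p)\,dp,\qquad
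\cen(P)=\frac1{\Phi(P)}\int x_P(p)\,e^{-F(P,p)}\mu(p)\,dp,
\]
and set $\Phi(\emptyset)=0$. The potential is monotone under inclusion and is at most $1$. The center lies in $P$. The general method is shown in Algorithm~\ref{alg:ec}.

\begin{algorithm}[h]
\SetKwInOut{Input}{input}
\Input{accuracy $\eps$, and a $k$-admissible pair $(F,\mu)$ with $k=\lceil4/\eps^2\rceil$}
\caption{Exploitability Cutting (EC)\label{alg:ec}}
$P^1=\cX$\;
\For{$t=1,2,\dots$, as long as $P^t\neq\emptyset$}{
  Query $x^t=\cen(P^t)$ to obtain a best response $b^t$ and $u^t=u_{b^t}$\;
  $P^{t+1}=\{x\in P^t: u^t(x)\ge u^t(x^t)+\eps\}$\;
}
Let $\hat x$ be the iterate with the largest $u^t(x^t)$\;
Let $\hat b$ be the mixture of the $b^t$ that minimizes $\max_\cX u_{\hat b}$\;
\Return $(\hat x,\hat b)$\;
\end{algorithm}

\subsection{EC with Heavy and Light States}
\label{sec:pair}

We first simplify the tree. If a state has only one action, we delete it and attach the children of that action to the parent of the state. If a sequence $sa$ has exactly one child $s'$, we replace $a$ by the actions of $s'$. Each operation deletes a coordinate that is a sum of other coordinates, so it changes $\cX$ by a linear bijection and preserves $N$. We therefore work in a \defword{reduced} tree: every state has at least two actions, and every non-terminal sequence other than the root has at least two children.

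Fix an integer $k\ge1$ and write $y=kx$. Let $g(t)=(1+t)\log(1+t)-t\log t$. This is the entropy of a geometric distribution with mean $t$, as used in maximum-entropy counting of lattice points~\cite{BH}. Define
\begin{equation}
E(y)=\sum_s\Big[\sum_a g(y_{sa})-g(y_s)+2\log(1+y_s)\Big],\qquad E_k=\max_{y\in k\cX}E(y).
\label{eq:E}
\end{equation}
Let $\bar y$ be a maximizer. All of its coordinates are positive (Lemma~\ref{lem:tangent}). Call a state \defword{heavy} if $\bar y_s\ge1$ and \defword{light} otherwise. The children of the root are heavy.

The anchor has one coordinate $p_{sa}>0$ for each action at a heavy state. Under $\mu$, these coordinates are independent exponential variables with means $\bar y_{sa}$. The penalty is
\begin{equation}
F(x,p)=\sum_{s\text{ heavy}}\sum_a\Big[y_{sa}\log\frac{y_{sa}}{p_{sa}}-y_{sa}+p_{sa}\Big]
+\sum_{s\text{ light}}\sum_a y_{sa}\log\frac{y_{sa}/y_s}{\bar y_{sa}/\bar y_s}.
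\label{eq:F}
\end{equation}
Each state contributes a relative entropy, so $F$ is nonnegative and jointly convex. In $F(\cdot,p)+kH$, a light state contributes a linear function, and a heavy state contributes $y_s\log y_s$ plus an affine function. Hence the pair is $k$-admissible. Informally, EC behaves like the center of gravity method at heavy states and like mirror descent at light states.

\subsection{Convergence Analyses}

We first bound the number of iterations of EC, and then show that no algorithm improves on it by more than a constant factor. The proofs are given in Appendix~\ref{app:proofs}.

\subsubsection{The Upper Bound}

The first result plays the role of Gr\"unbaum's inequality. The distribution of the projections $x_P(p)$ need not be log-concave, so the classical inequality does not apply to it.

\begin{theorem}[Cutting Near the Center]
\label{thm:cut}
Let $(F,\mu)$ be $k$-admissible, with $k\eps^2\ge4$. For every nonempty compact convex $P\subseteq\cX$ and every affine $u:\cX\to[0,1]$,
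\[
\Phi\big(\{x\in P:u(x)\ge u(\cen(P))+\eps\}\big)\le e^{-1/4}\,\Phi(P).
\]
\end{theorem}

For the pair of Section~\ref{sec:pair}, even a single policy has potential at least $e^{-2E_k}$. The candidates must therefore run out quickly.

\begin{theorem}
\label{thm:ec}
With the pair of Section~\ref{sec:pair}, EC stops after at most $1+8E_k$ queries, and $\NashConv(\hat x,\hat b)<\eps$.
\end{theorem}

One run thus produces a policy for both sides. Simple bounds on $E_k$ already give new guarantees.

\begin{corollary}
\label{cor:sqrt}
Define $M_\sigma=1+\sum_{s\text{ child of }\sigma}M_s$ and $M_s=(\sum_aM_{sa}^2)^{1/2}$ on the original tree. For $\eps<1/2$, EC makes at most $1+50M_\emptyset/\eps$ queries.
\end{corollary}

\begin{remark}
The bound on the number of queries uses only that each $u^t$ is affine with values in $[0,1]$. If the responses are merely within $\delta$ of optimal, the bound is unchanged, and the same proof gives $\NashConv(\hat x,\hat b)<\eps+\delta$.
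\end{remark}

\subsubsection{The Matching Lower Bound}

The lower bound uses a two-dimensional version of the VC dimension. A \defword{diagram} is an array of cells $(r,j)$, $1\le j\le m_r$, with row lengths $m_1\ge m_2\ge\cdots\ge1$. It may be empty.

\begin{definition}
\label{def:shatter}
The set $\cV$ \defword{shatters} a diagram if there are affine functions $\xi_{rj}$, one for each cell and with values in $\{0,1\}$ on $\cV$, such that:
\begin{enumerate}
\item[(a)] $\sum_j\xi_{rj}(v)\le1$ for every row $r$ and every $v\in\cV$;
\item[(b)] every $0/1$ pattern supported in a single column, including the zero pattern, equals $\xi(v)$ for some $v\in\cV$.
\end{enumerate}
Let $W_k$ be the largest value of $\sum_r m_r\log(1+k/m_r)$ over the shattered diagrams.
\end{definition}

A column consists of choices that one pure policy can make independently. A row consists of choices that exclude each other and so compete for reach probability. The next result shows that our three measures of a tree agree.

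\begin{theorem}
\label{thm:count}
For every reduced tree and every integer $k\ge1$,
\[
\tfrac12\log N(k)\le E_k\le22\,W_k\le264\log N(k).
\]
\end{theorem}

A shattered diagram lets the opponent hide about $W_k$ signs at scale $1/\sqrt k$, and a query uncovers only two of them on average. This leads to the main theorem.

\begin{theorem}[Best-Response Complexity]
\label{thm:main}
There are absolute constants $c,C>0$ such that, for every decision tree with $|\cV|\ge2$ and every $0<\eps<1/2$,
\[
c\log N(\lceil1/\eps^2\rceil)\le T^*(\eps)\le C\log N(\lceil1/\eps^2\rceil).
\]
EC attains the upper bound deterministically. The lower bound holds even if the opponent moves only once, ties are broken in a fixed order, and each query reveals the entire game that follows the best response.
\end{theorem}

Since $\hat b$ mixes only the responses that EC has seen, we also obtain sparse approximate equilibria.

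\begin{corollary}
\label{cor:sparse}
The opponent has a policy of exploitability less than $\eps$ that mixes $O(\log N(\lceil1/\eps^2\rceil))$ pure policies, where $N$ refers to the player's tree.
\end{corollary}

Sampling gives $O(\log|\cV|/\eps^2)$ pure policies~\cite{Althofer,LY}. In matrix games, Corollary~\ref{cor:sparse} recovers the improvement over sampling that is known from discrepancy theory~\cite{RR}.

\section{Examples}

We now evaluate the bound on three families of trees and compare it with the guarantees of Section~\ref{sec:background}.

\subsection{Example Domains}

{\bf Matrix games.} With one state and $n\ge2$ actions, $N(k)=\binom{n+k-1}{k}$. Hence
\[
T^*(\eps)=
\begin{cases}
\Theta\big(\eps^{-2}\log(2+n\eps^2)\big)&\text{if }n\eps^2\ge1,\\[2pt]
\Theta\big(n\log(2+1/(n\eps^2))\big)&\text{if }n\eps^2\le1.
\end{cases}
\]
At $\eps=n^{-1/2}$, both earlier guarantees are of order $n\log n$, while EC makes $O(n)$ queries.

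\medskip\noindent
{\bf Uneven signals.} The player observes one of $m+1$ signals and acts once. There are two actions after each of $m$ signals, and $m^2$ actions after the last. Then $N(m)=(m+1)^m\binom{m^2+m-1}{m}$, so $T^*(m^{-1/2})=\Theta(m\log m)$. Both earlier guarantees are $\Omega(m^2)$.

\medskip\noindent
{\bf Liar's Dice.} Take the first player in the benchmark of~\cite{ED}, with one die per player, but give the dice $n/2$ faces. There are $n$ ordered bids, and on each turn a player raises the bid or calls ``Liar''. Let $\alpha_j$ be the value of $M$ at a state where $j$ higher bids remain, and let $\beta_j$ be its value after a bid of the player that leaves $j$. Then
\[
\beta_j=1+\sum_{i<j}\alpha_i,\qquad \alpha_j^2\le1+\sum_{i<j}\beta_i^2 .
\]
For $\lambda=1.72$ we have $(\lambda-1)^2(\lambda^2-1)\ge1$, and induction gives $\alpha_j\le\lambda^j$ and $\beta_j\le\lambda^j/(\lambda-1)$. By Corollary~\ref{cor:sqrt}, EC makes $O(n\,1.72^n/\eps)$ queries.

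For comparison, $\dim\cX\ge2^{n-2}$, because every even-sized set of bids that avoids the top bid is a state with at least two actions. Let $l_j$ be the logarithm of the number of pure policies below a state where $j$ bids remain. Then $l_1,l_2\ge\log2$, and considering only the smallest raise gives $l_j\ge\sum_{i\le j-2}l_i$. So $l_j$ grows at least as fast as the Fibonacci numbers, and $\log|\cV|=\Omega(1.618^n)$. At $\eps=0.9^n$, both earlier guarantees are $\Omega(1.99^n)$, while EC makes $O(1.92^n)$ queries.

\subsection{Discussion}

By~\eqref{eq:N}, the bound for EC is never worse than either earlier guarantee, up to a constant. The polynomial gains above come from uneven trees, in which $1/\eps^2$ pure policies can cover some parts many times but leave other parts mostly unvisited.

The lower bound is a worst case over the games with a given tree, so a network can still beat it on a game with helpful structure. It concerns what one player learns from best responses. It does not apply to methods that evaluate other opponent policies, such as CFR~\cite{CFR} and smoothing~\cite{Hoda}, or to information passed between the two players' runs through shared parameters.

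Finally, we have counted only queries, and we have not optimized the constants. The center is an expectation under a log-concave density, and each evaluation of that density is a convex program. Random walks are the usual way to approximate such expectations~\cite{BV}, but we make no claim about running time.

\section{Conclusion}

We asked how many iterations exploitability descent would need with the best possible update rule. On every decision tree, the answer is the logarithm of the number of averages of $\lceil1/\eps^2\rceil$ pure policies, up to an absolute constant. Exploitability cutting attains this count and returns an approximate equilibrium from one player's queries.

Two questions remain for future work. One is whether an update that costs only a few traversals of the tree can attain the same count. The other is how the count changes when best responses and values are available for arbitrary policies of both players.

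\appendix
\bigskip
\noindent{\Large\bf Appendices}

\section{Proofs}
\label{app:proofs}

\subsection{Cutting Near the Center}

We start with a supporting lemma. The properties of $H$ that it uses are known~\cite{Bai,FKF}, and we include the short argument.

\begin{lemma}
\label{lem:entropy}
$H(x)$ is the largest Shannon entropy of a distribution on $\cV$ with mean $x$. In particular, $H\le\log|\cV|$. If $(F,\mu)$ is $k$-admissible, then $x_P(p)$ is unique and continuous in $p$, and for all $x\in P$ and all affine $u:\cX\to[0,1]$,
\begin{equation}
F(x,p)\ge F(P,p)+2k\big(u(x)-u(x_P(p))\big)^2.
\label{eq:growth}
\end{equation}
\end{lemma}

\begin{proof}
Take a random pure policy with mean $x$. List the states with ancestors first. At each state record the action taken, or a blank if the policy does not reach the state. The earlier records determine whether $s$ is reached. So the conditional entropy of the record at $s$ is at most $\sum_a x_{sa}\log(x_s/x_{sa})$, with equality when the actions are drawn independently. The chain rule gives the first claim.

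Let $\nu,\nu'$ be the maximizing distributions for $x,x'$, and let $\nu_\tau=\tau\nu+(1-\tau)\nu'$. The entropy of $\nu_\tau$ is
\[
\tau H(x)+(1-\tau)H(x')+\tau\,\mathrm{KL}(\nu\|\nu_\tau)+(1-\tau)\,\mathrm{KL}(\nu'\|\nu_\tau).
\]
The total variation distance between $\nu$ and $\nu'$ is at least $\Delta=|u(x)-u(x')|$. By Pinsker's inequality, the last two terms sum to at least $2\tau(1-\tau)\Delta^2$. Since $F(\cdot,p)+kH$ is convex,
\[
F(\tau x+(1-\tau)x',p)\le\tau F(x,p)+(1-\tau)F(x',p)-2k\tau(1-\tau)\Delta^2 .
\]
Taking $x'$ to be a minimizer over $P$ and letting $\tau\to0$ gives~\eqref{eq:growth}. Taking $u$ to be a coordinate gives uniqueness. Continuity follows from uniqueness and compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $m=u(\cen(P))$, $P^-=P\cap\{u\le m\}$, and $P^+=P\cap\{u\ge m+\eps\}$. We show that $P^-$ has a large potential, and that $P^-$ and $P^+$ cannot both have one.

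Define $G(t)=\Phi(P\cap\{u\le t\})/\Phi(P)$. This function is nondecreasing. It is zero for $t<\min_Pu$, positive from there on, and one for $t\ge\max_Pu$. It is right-continuous by compactness and dominated convergence. So $G$ is the distribution function of a bounded random variable $Y$.

By joint convexity of $F$, the function
\[
(t,p)\mapsto\min\{F(x,p):x\in P,\ u(x)\le t\}
\]
is convex, where an empty minimum is $+\infty$. Pr\'ekopa's theorem~\cite{Prekopa} states that marginals of log-concave functions are log-concave. Hence $G$ is log-concave.

Draw $p$ with density $e^{-F(P,p)}\mu(p)/\Phi(P)$ and let $Z=u(x_P(p))$, so that $\bE Z=m$. Whenever $Z\le t$, the constraint $u\le t$ does not change the minimum. Therefore $G(t)\ge\Pr[Z\le t]$ for all $t$, and $\bE Y\le m$. Also $\Pr[G(Y)\le r]\le r$ for $r\in[0,1]$, as for any distribution function. By Jensen's inequality,
\[
\log G(m)\ge\log G(\bE Y)\ge\bE\log G(Y)\ge\int_0^1\log r\,dr=-1 .
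\]
Thus $\Phi(P^-)\ge e^{-1}\Phi(P)$.

For each $p$, the number $u(x_P(p))$ is at distance at least $\eps/2$ from $(-\infty,m]$ or from $[m+\eps,\infty)$. By~\eqref{eq:growth}, one of $F(P^-,p)$ and $F(P^+,p)$ exceeds $F(P,p)$ by at least $k\eps^2/2\ge2$. The other is at least $F(P,p)$. Integrating gives $\Phi(P^-)+\Phi(P^+)\le(1+e^{-2})\Phi(P)$. Finally, $1+e^{-2}-e^{-1}<e^{-1/4}$.
\end{proof}

\subsection{The Upper Bound}

For the pair of Section~\ref{sec:pair}, define the affine function
\[
\ell(y)=\sum_{s\text{ heavy}}\sum_a\Big[\log(1+\bar y_{sa})+y_{sa}\log\Big(1+\frac1{\bar y_{sa}}\Big)\Big]
+\sum_{s\text{ light}}\sum_a y_{sa}\log\frac{\bar y_s}{\bar y_{sa}} .
\]

\begin{lemma}
\label{lem:tangent}
All coordinates of $\bar y$ are positive, and $\ell(y)\le2E_k$ for every $y\in k\cX$.
\end{lemma}

\begin{proof}
Let $E^s$ be the term of state $s$ in~\eqref{eq:E}, viewed as a function of $(y_{sa})_a$ with $y_s=\sum_ay_{sa}$. It vanishes at $0$. It is nonnegative, because $g$ is concave with $g(0)=0$ and hence subadditive. It is also concave. Indeed, the second derivative of $\sum_ag(y_{sa})-g(y_s)$ in a direction $d$ is
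\[
\frac{(\sum_ad_a)^2}{y_s(1+y_s)}-\sum_a\frac{d_a^2}{y_{sa}(1+y_{sa})},
\]
which is nonpositive by Cauchy--Schwarz, since $\sum_ay_{sa}(1+y_{sa})\le y_s(1+y_s)$.

Suppose that $\bar y$ has a zero coordinate. Then $\bar y_{sa}=0<\bar y_s$ for some $s$ and $a$. Move a fraction $\tau$ of the way toward a positive point of $k\cX$. The terms $E^s$ with $\bar y_s=0$ do not decrease. At the other states every summand changes by $O(\tau)$, except the summands $g(y_{sa})$ with $\bar y_{sa}=0$, which increase by order $\tau\log(1/\tau)$. For small $\tau$ this contradicts maximality.

The tangent of $E^s$ at $\bar y$ is $I_s+\sum_a\kappa_{sa}y_{sa}$, where
\begin{align*}
I_s&=\sum_a\log(1+\bar y_{sa})+\log(1+\bar y_s)-\frac{2\bar y_s}{1+\bar y_s},\\
\kappa_{sa}&=\log\Big(1+\frac1{\bar y_{sa}}\Big)-\log\Big(1+\frac1{\bar y_s}\Big)+\frac2{1+\bar y_s}.
\end{align*}
By first-order optimality, the sum of these tangents is at most $E_k$ on $k\cX$.

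If $s$ is heavy, then $\log(1+1/\bar y_s)\le1/\bar y_s\le2/(1+\bar y_s)$, so $\kappa_{sa}\ge\log(1+1/\bar y_{sa})$. Moreover, $\sum_a\log(1+\bar y_{sa})\ge\log(1+\bar y_s)$, and $\frac32\log(1+t)\ge2t/(1+t)$ for $t\ge1$. So $I_s\ge\frac12\sum_a\log(1+\bar y_{sa})$.

If $s$ is light, then $I_s\ge E^s(0)=0$ by concavity, and $\kappa_{sa}\ge\log(\bar y_s/\bar y_{sa})-\log2+1\ge\log(\bar y_s/\bar y_{sa})$.

In both cases the contribution of $s$ to $\ell$ is at most twice its tangent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ec}]
Fix $x\in\cX$. The integral $\Phi(\{x\})$ factors over the coordinates of $p$. A coordinate with $y_{sa}=t$ and $\bar y_{sa}=\bar t$ contributes
\[
\int_0^\infty\Big(\frac{ep}{t}\Big)^te^{-p}\,\frac{e^{-p/\bar t}}{\bar t}\,dp
=\frac{(e/t)^t\,\Gamma(t+1)}{(1+\bar t)(1+1/\bar t)^t}
\ge\frac1{(1+\bar t)(1+1/\bar t)^t}.
\]
Here $(e/t)^t=1$ at $t=0$, and we used $\Gamma(t+1)\ge\int_t^\infty t^te^{-r}dr=(t/e)^t$. At a light state, $\log(y_{sa}/y_s)\le0$. Together with Lemma~\ref{lem:tangent}, this gives
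\[
\Phi(\{x\})\ge e^{-\ell(kx)}\ge e^{-2E_k}.
\]
If query $T$ is made, then $P^T$ is nonempty. By Theorem~\ref{thm:cut}, $e^{-2E_k}\le\Phi(P^T)\le e^{-(T-1)/4}$, so $T\le1+8E_k$.

When EC stops, every $x\in\cX$ has $u^t(x)<u^t(x^t)+\eps\le f(\hat x)+\eps$ for some $t$. By the minimax theorem,
\[
\max_\cX u_{\hat b}=\max_{x\in\cX}\min_tu^t(x)<f(\hat x)+\eps. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
From $\log(1+t)\le\sqrt t$ we get $\log(1+t)\le g(t)\le2\sqrt t$. Hence
\[
E^s\le\sum_ag(y_{sa})+\log(1+y_s)\le3\sum_a\sqrt{y_{sa}} .
\]
The sequences of the reduced tree are among those of the original tree. On the original tree, $\max_\cX\sum_\sigma\sqrt{x_\sigma}=M_\emptyset$, by Cauchy--Schwarz at each state. So $E_k\le3\sqrt k\,M_\emptyset$. Finally, $24\sqrt k\le50/\eps$.
\end{proof}

\subsection{Counting Policies and Shattering Diagrams}

We use two lemmas that build shattered diagrams. Write $\cV_s$ and $\cV_\sigma$ for the pure policies of a subtree. Then $\cV_\sigma$ is the product of the $\cV_s$ over the children of $\sigma$, and $\cV_s$ is the disjoint union of the $\cV_{sa}$. A \defword{block} $B$ is a nonempty set of actions at one state $s$. Let $\cV_B$ be the union of the $\cV_{sa}$ with $a\in B$, and let $x_B=\sum_{a\in B}x_{sa}$. An affine function on $\cV_B$ remains affine when it is extended by zero to $\cV_s$, because its constant term can be written as a multiple of $x_B$.

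\begin{lemma}
\label{lem:vc}
In a reduced tree, $\cV_B$ shatters a single column of some height $d_B\ge0$ with $|\cV_B|\le16^{d_B}$. The same holds for $\cV$.
\end{lemma}

\begin{proof}
We define the heights from the leaves upward. Let $d_s$ be the height of the block $\cA(s)$. At a sequence $\sigma$, stack the columns of its children, so that $d_\sigma=\sum_sd_s$. For a block, sort the heights of its actions as $d_{(1)}\ge d_{(2)}\ge\cdots$, and set
\[
d_B=\max_j\big(d_{(j)}+\lfloor\log_2j\rfloor\big).
\]
To realize this height, take a maximizing $j$, let $i=\lfloor\log_2j\rfloor$, and use the first $2^i$ actions. On each of these actions, the first $d_{(j)}$ functions come from the column of that action, and the last $i$ functions spell its index in binary. All functions vanish on the remaining actions.

If $d_B=0$, then $B$ is one terminal action and $|\cV_B|=1$. Every state has $d_s\ge1$. We show by induction that $|\cV_B|\le\frac12 16^{d}$ whenever $d=d_B\ge1$. The block has at most $2^{d+1}-1\le\frac3{16}16^d$ actions, and this bounds the contribution of its terminal actions. A non-terminal action $\sigma$ has at least two children, so $|\cV_\sigma|\le\frac14 16^{d_\sigma}$. These actions contribute at most
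\[
\frac14\sum_{j\ge1}16^{\,d-\lfloor\log_2j\rfloor}=\frac27\,16^d .
\]
Since $\frac3{16}+\frac27<\frac12$, the induction is complete. The claim for $\cV$ follows by taking the product at the root.
\end{proof}

The next construction is a labelled form of the Ferrers diagram of a cograph~\cite{EH}.

\begin{lemma}
\label{lem:pack}
Consider a family of disjoint blocks, none of which lies below an action of another. Suppose that either
\begin{enumerate}
\item[(i)] each block has the height $d_B$ of Lemma~\ref{lem:vc}; or
\item[(ii)] each block is one terminal action and is assigned height $d_B=1$, and every state has an action that is in no block.
\end{enumerate}
Then $\sum_Bd_B\log(1+kx_B)\le W_k$ for every $x\in\cX$.
\end{lemma}

\begin{proof}
Give each block $B$ a column of $d_B$ cells, all labelled $B$. In case (i) its functions are those of Lemma~\ref{lem:vc}. In case (ii) its one function is the constant $1$. In both cases $\cV_B$ realizes every nonzero pattern on this column.

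Call a state or sequence {\it free} if it is not in or below a block. For each free node $n$ we build a diagram, shattered by $\cV_n$, from the cells of the blocks below $n$. We maintain the property that the numbers $x_B$ of the labels in any row sum to at most $x_n$.

At a free sequence, we collect the rows of the children's diagrams and sort them by length. A terminal sequence gets the empty diagram. The rows are unchanged, and each cell stays in its column. The children can realize their parts of a pattern independently, so all the properties are kept.

At a free state $s$, the set $\cV_s$ is a disjoint union of pieces, one for each block at $s$ and one for each free action. We collect the columns of these pieces, sort them by height, and extend all functions by zero. Each cell stays in its row. A pure policy lies in only one piece, which gives condition (a) of Definition~\ref{def:shatter}. A nonzero pattern on a column is realized within the piece that owns the column. The zero pattern is realized in any piece in case (i), and in the piece of a free action in case (ii). Each piece contributes at most its own reach probability to a row, and these probabilities sum to $x_s$.

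At the root, the labels in each row sum to at most $1$. By Jensen's inequality, row $r$ contributes at most $m_r\log(1+k/m_r)$ to $\sum_Bd_B\log(1+kx_B)$.
\end{proof}

For a diagram that attains $W_k$, write $m_r'=\min(m_r,k)$. Considering $m_r\le k$ and $m_r>k$ separately gives
\begin{equation}
W_k\le\sum_rm_r'\log(ek/m_r').
\label{eq:trunc}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
{\it First inequality.} Generate a random integer vector from the root downward, starting with $k$ at the root. At a heavy state, draw the coordinates independently from geometric distributions on $\{0,1,\dots\}$ with means $\bar y_{sa}$. At a light state, split the coordinate of the parent multinomially, with probabilities $\bar y_{sa}/\bar y_s$. Multinomial coefficients are at least $1$, so each integer point $y$ of $k\cX$ has probability at least $e^{-\ell(y)}\ge e^{-2E_k}$. Hence $N(k)\le e^{2E_k}$.

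\medskip
{\it Second inequality.} Write $y=\bar y$ and $\Lambda=\sum_{\sigma\ne\emptyset}\log(1+y_\sigma)$. By subadditivity, $\sum_s\log(1+y_s)\le\Lambda$. Each non-terminal $\sigma\ne\emptyset$ has at least two children with $y_s=y_\sigma$, so these sequences contribute at most $\Lambda/2$ to $\Lambda$. At each state whose actions are all terminal, discard one action with the least $y_{sa}$. The remaining terminal sequences contribute at least $\Lambda/4$, and they satisfy case (ii) of Lemma~\ref{lem:pack}. Therefore
\[
\Lambda\le4W_k .
\]

Let $\phi(t)=t\log(1+1/t)$, which increases from $0$ to $1$. Since $g(t)=\log(1+t)+\phi(t)$,
\[
E_k\le2\Lambda+\sum_sQ_s,\qquad Q_s=\sum_a\phi(y_{sa})-\phi(y_s).
\]
For a block $B$ at $s$, put $J_B=\sum_{a\in B}y_{sa}\log(y_B/y_{sa})$. From $1+y_{sa}\le1+y_B$ we get
\begin{equation}
\sum_{a\in B}\phi(y_{sa})\le J_B+\phi(y_B).
\label{eq:phi}
\end{equation}
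At a light state, this gives $Q_s\le J_{\cA(s)}$.

At a heavy state, group the actions with $y_{sa}<1$ greedily into blocks with $y_B<2$, so that at most one block has $y_B<1$. Apply~\eqref{eq:phi} to each block. The exceptional block has $\phi(y_B)\le\phi(y_s)$. For the other blocks and for the ungrouped actions, use $\phi(t)\le1\le2\log(1+t)$ for $t\ge1$. This gives
\[
Q_s\le2\sum_a\log(1+y_{sa})+\sum_{B\text{ at }s}J_B .
\]

Every state below one of these blocks is light, and every light state lies below exactly one of them. Add to $J_B$ the terms $J_{\cA(s)}$ of the states below $B$. The total is $y_B$ times the dilated entropy of a policy on the subtree of $B$. By Lemmas~\ref{lem:entropy} and~\ref{lem:vc}, it is at most
\[
y_B\log|\cV_B|\le y_Bd_B\log16\le6\,d_B\log(1+y_B),
\]
where we used $t\le2\log(1+t)$ on $[0,2]$. Case (i) of Lemma~\ref{lem:pack} now gives $E_k\le4\Lambda+6W_k\le22W_k$.

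\medskip
{\it Third inequality.} Take a diagram that attains $W_k$. For $j\le k$ let $n_j=\lceil\sqrt{k/j}\rceil$, so that $\sum_jn_j\le3k$. Consider an integer array that has entries in $[0,n_j]$ in each column $j\le k$ and is zero elsewhere. Its column $j$ is a sum of $n_j$ patterns supported in that column. Padding with the zero pattern, the array equals $\xi(v_1)+\dots+\xi(v_{3k})$ for some pure policies. Since $\xi$ is affine, different arrays come from different sums $v_1+\dots+v_{3k}$. Using $1+\sqrt t\ge(et)^{1/4}$, \eqref{eq:N}, and~\eqref{eq:trunc},
\[
3\log N(k)\ge\log N(3k)\ge\sum_rm_r'\log\Big(1+\sqrt{k/m_r'}\Big)\ge\frac{W_k}4. \qedhere
\]
\end{proof}

\subsection{The Matching Lower Bound}

The proof of the main theorem needs three more lemmas. The first turns affine functions into games on the original tree, before reduction. Chance outcomes may have probability zero.

\begin{lemma}
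\label{lem:game}
For any affine functions $u_1,\dots,u_n:\cX\to[0,1]$, there is a game with the given decision tree and utilities in $\{0,1\}$ in which the opponent makes one unobserved initial choice $i$, and the player's expected utility is then $u_i$. The part of the game that follows $i$ depends only on $u_i$.
\end{lemma}

\begin{proof}
We realize a function $u$ recursively, starting at the root. At a sequence, the polytope is the product of the polytopes of its children. So $u=c+\sum_sr_su_s$, where $c=\min u$, $r_s\ge0$, $c+\sum_sr_s=\max u$, and each $u_s$ is affine on the subtree of $s$ with values in $[0,1]$. Chance ends the game with utility $1$ with probability $c$, moves to $s$ with probability $r_s$, and otherwise ends the game with utility $0$. After action $a$ at $s$, we continue with the restriction of $u_s$ to the face $x_{sa}=1$. By induction the expected utility equals $u$ on pure policies, and hence on $\cX$. The $n$ copies of each state form one information state.
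\end{proof}

The second lemma is a form of the string-guessing argument of~\cite{BGP}.

\begin{lemma}
\label{lem:guess}
Consider $n\ge1$ signs $\beta_{il}\in\{\pm1\}$, arranged in chains $i$ with positions $1\le l\le L_i$. Let
\[
u_{il}=v_0-h_{il}+\beta_{il}\,\zeta_{il},
\]
where $v_0$ and $h_{il}>\eps$ are constants, and $\zeta_{il}$ is an affine function on $\cX$ determined by $\beta_{i1},\dots,\beta_{i,l-1}$. Suppose that for every choice of the signs:
\begin{enumerate}
\item[(1)] each $u_{il}$ takes values in $[0,1]$;
\item[(2)] $U_{il}(x)=h_{il}+|\zeta_{il}(x)|$ is nonincreasing in $l$, for every $x$;
\item[(3)] some $x^*\in\cX$ has $u_{il}(x^*)\ge v_0$ for all $i$ and $l$.
\end{enumerate}
Then $T^*(\eps)\ge n/6$.
\end{lemma}

\begin{proof}
Draw the signs independently and uniformly, and form the game of Lemma~\ref{lem:game}. Break ties between best responses lexicographically in $(i,l)$. Take a successful algorithm with $T$ queries, and treat its output as query $T+1$.

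We uncover signs only as they are needed. Given a query $x$, consider the first hidden position of each chain. Choose the one with the largest $U_{il}(x)$, breaking ties lexicographically, and uncover its sign. This choice depends only on signs that are already uncovered. Call it a {\it hit} if $\beta_{il}\zeta_{il}(x)\le0$, which has conditional probability at least $1/2$. Repeat until there is a hit or no sign is hidden.

At a hit, $u_{il}(x)=v_0-U_{il}(x)$. By (2), every opponent action whose sign is still hidden gives at least this utility, and in case of equality it comes later in the order. So the best response is an action whose sign is uncovered. The answer to the query, including the whole game after that action, is therefore determined by the uncovered signs. The hidden signs remain uniform, and each query uncovers at most two signs in expectation.

A hit also implies $f(x)<v_0-\eps$, so by (3) the policy $x$ has exploitability greater than $\eps$. The output can thus be correct only if all $n$ signs have been uncovered. Markov's inequality gives $2/3\le2(T+1)/n$. Moreover $T\ge1$, because with no queries the output is hit with probability at least $1/2$. Hence $T\ge(T+1)/2\ge n/6$.
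\end{proof}

The third lemma is a standard estimate of Kashin type~\cite{Kashin}. It combines $m$ exclusive choices into $\Omega(m)$ functions whose joint range is wider by a factor $\sqrt m$.

\begin{lemma}
\label{lem:kashin}
For every $m\ge1$ there is a matrix $A\in\{\pm1\}^{q\times m}$, with $q\ge m/128$, such that $A[-1,1]^m\supseteq[-\sqrt m,\sqrt m]^q$.
\end{lemma}

\begin{proof}
For $m<64$, take one row of ones. Otherwise let $q=\lfloor m/64\rfloor$, and draw the columns $A_j$ independently and uniformly. For a unit vector $\lambda$, the variable $\langle A_j,\lambda\rangle$ has second moment $1$ and fourth moment at most $3$. By H\"older's inequality, $\bE|\langle A_j,\lambda\rangle|\ge1/\sqrt3$. Let $\eta_j$ be independent uniform signs. Symmetrization, followed by the contraction inequality for the $1$-Lipschitz map $|\cdot|$~\cite{LT}, gives
\[
\bE\sup_{\|\lambda\|_2=1}\sum_j\big(\bE|\langle A_j,\lambda\rangle|-|\langle A_j,\lambda\rangle|\big)
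\le2\,\bE\Big\|\sum_j\eta_jA_j\Big\|_2\le2\sqrt{mq}\le\frac m4 .
\]
So some $A$ satisfies $\sum_j|\langle A_j,\lambda\rangle|\ge\frac m4\|\lambda\|_2\ge\sqrt m\,\|\lambda\|_1$ for all $\lambda$. The outer expressions are the support functions of the two sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil1/\eps^2\rceil$. EC uses a scale $k\le4K$. By Theorems~\ref{thm:ec} and~\ref{thm:count} and by~\eqref{eq:N}, it makes at most $1+8\cdot264\cdot4\log N(K)$ queries. Since $N(K)\ge2$, this proves the upper bound. For the lower bound there are two cases.

\medskip\noindent
{\bf Case $1/100<\eps<1/2$.} Take the column $\xi_1,\dots,\xi_d$ of Lemma~\ref{lem:vc} for $\cV$, so that $d\ge1$. Apply Lemma~\ref{lem:guess} with $d$ chains of length one, $v_0=1$, $h_{i1}=1/2$, and $\zeta_{i1}=\xi_i-1/2$. Each $u_{i1}$ is $\xi_i$ or $1-\xi_i$, and some pure policy makes all of them equal to $1$. So $T^*(\eps)\ge d/6$. On the other hand, $\log N(K)\le K\log|\cV|\le10^4d\log16$.

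\medskip\noindent
{\bf Case $\eps\le1/100$.} Now let $k=\lfloor(100\eps)^{-2}\rfloor\ge1$, and take a diagram that attains $W_k$. Give column $j\le k$ the weight $w_j=\frac14k^{-1/4}j^{-3/4}$. These weights decrease in $j$ and sum to at most $1$. Mixing the pure policies of Definition~\ref{def:shatter}(b) shows that, as $x$ ranges over $\cX$, the values $\xi_{rj}(x)$ with $j\le k$ can be set independently in the intervals $[0,w_j]$.

For each row $r$, put $m=m_r'$, take the matrix $A$ of Lemma~\ref{lem:kashin}, and form the coordinates of
\[
A\,\big(\xi_{rj}-w_m/2\big)_{j\le m}.
\]
Call the resulting affine functions $z_i$, where $i$ runs over the coordinates from all rows. If $z_i$ comes from a row with $m_r'=m$, define
\[
\gamma_i=\frac{w_m\sqrt m}2=\frac1{8\sqrt k}\Big(\frac km\Big)^{1/4}\le\frac18,
\qquad L_i=1+\Big\lfloor\frac14\log_9\frac km\Big\rfloor .
\]
By Lemma~\ref{lem:kashin}, $z(\cX)$ contains the box $\prod_i[-\gamma_i,\gamma_i]$. By Definition~\ref{def:shatter}(a), $|z_i|\le1+mw_m/2\le9/8$ on all of $\cX$.

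We hide a chain of $L_i$ signs in each coordinate. Set $v_0=1/2$ and
\[
c_{i1}=0,\qquad c_{i,l+1}=c_{il}+2\gamma_i3^{-l}\beta_{il},\qquad
\zeta_{il}=3^{-l}(z_i-c_{il}),\qquad h_{il}=\gamma_i9^{-l}.
\]
For $l\le L_i$ we have $h_{il}\ge1/(72\sqrt k)>\eps$. We check the three conditions of Lemma~\ref{lem:guess}. Condition (2) holds because
\[
U_{i,l+1}\le3^{-l-1}|z_i-c_{il}|+\Big(\frac23+\frac19\Big)\gamma_i9^{-l}\le U_{il}.
\]
Condition (1) follows, since $U_{i1}\le\frac1{72}+\frac38<\frac12$. For (3), note that $|c_{i,L_i+1}|\le\gamma_i$, so there is an $x^*$ with $z_i(x^*)=c_{i,L_i+1}$ for all $i$. Then
\[
\beta_{il}\big(z_i(x^*)-c_{il}\big)\ge2\gamma_i3^{-l}-2\gamma_i\sum_{l'>l}3^{-l'}=\gamma_i3^{-l},
\]
and therefore $u_{il}(x^*)\ge1/2$.

It remains to count the signs. We have $L_i\ge\max\{1,\frac19\log(k/m)\}\ge\frac1{10}\log(ek/m)$, and row $r$ supplies at least $m_r'/128$ chains. By~\eqref{eq:trunc}, there are at least $W_k/1280$ signs. Lemma~\ref{lem:guess} and Theorem~\ref{thm:count} give
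\[
T^*(\eps)\ge\frac{W_k}{7680}\ge\frac{\log N(k)}{44\cdot7680}.
\]
Finally, $K\le10^4(k+1)\le2\cdot10^4k$, so $\log N(K)\le2\cdot10^4\log N(k)$ by~\eqref{eq:N}.
\end{proof}

\end{document}
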